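\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\x{{\bf x}}
\def\A{{\bf A}}

\begin{document}
\title{The double-pivot simplex algorithm with the longest step rule
is not polynomial on deterministic Markov decision problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, lower bounds are derived for Yang's double-pivot simplex
algorithm, which optimizes jointly over Dantzig's entering variable and the
variable with the longest step. Dantzig's rule alone is strongly polynomial on
deterministic Markov decision problems (MDPs), even if the discount rate
$\theta$ is part of the input. We show that the second entering variable
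destroys this property. On a family of deterministic MDPs with $m$ states, at
most two actions per state, $\theta$ close to one, and a specified initial
basis, the algorithm needs $2^{\Omega(m/\log m)}$ iterations however ties are
broken. A variant needs $2^{\Omega(m)}$ iterations if ties go to the smallest
index. The iteration number is $\Omega(H)$, where $H=1/(1-\theta)$, although
$m=O(\log H\log\log H)$. Hence the dependence on $H$ in Yang's upper bound for
MDPs is optimal up to logarithmic factors, even for deterministic problems. The
lower bounds persist if any fixed number of most negative variables enter
beside the longest-step variable. In contrast, the double-pivot rule of Vitor
and Easton, which takes the two most negative reduced costs, is shown to be
strongly polynomial on deterministic MDPs with a uniform discount rate.
\end{abstract}

{\bf Keywords:} Double-pivot algorithm, longest step rule, lower bound,
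deterministic Markov decision problem.

{\bf MSC classification:} 90C05 90C40 90C49.
\newpage

\section{Introduction}

Klee and Minty \cite{km72} showed that the simplex method with Dantzig's rule
can be exponential. The rule is nevertheless provably fast on some important
classes of linear programs. Ye \cite{ye11} proved that it is strongly
polynomial on Markov decision problems (MDPs) with a fixed discount rate
$\theta$, and Kitahara and Mizuno \cite{km13} extended his argument to general
linear programs in terms of the sizes of their basic solutions. For MDPs these
bounds grow with the horizon $H=1/(1-\theta)$. Post and Ye \cite{py15} removed
$H$ when the transitions are deterministic: with $m$ states and $n$ actions,
Dantzig's rule needs $O(m^3n^2\log^2m)$ iterations for every $\theta$. Hansen,
Kaplan, and Zwick \cite{hkz14} saved a further factor $m$.

A double-pivot algorithm selects two entering variables and optimizes over
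both. Vitor and Easton \cite{ve18} select the two most negative reduced costs.
Yang \cite{yang19} selects the most negative reduced cost and, among the other
improving variables, the one with the longest step. In his tests on Klee-Minty
cubes, his rule takes one iteration while the former rule takes exponentially
many, and he suggests that combining the two criteria may lead to strongly
polynomial algorithms. For MDPs he proves the iteration bound
\begin{equation}
(n-m)\left\lceil m^2H\log(m^2H)\right\rceil ,
\label{yangBound}
\end{equation}
see \cite[Corollary 3.2]{yang19}. From any basis, his double pivot improves the
objective at least as much as Dantzig's pivot. One may therefore expect that
$H$ can be removed from (\ref{yangBound}) for deterministic problems.

In this paper, we show that it cannot. For every integer $H\ge640$, we
construct a deterministic MDP with $O(\log H\log\log H)$ states and actions,
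and an initial basis, from which Yang's algorithm needs at least $H/96$
iterations. So the algorithm is not polynomial on a class of problems on which
its first entering variable alone gives a strongly polynomial method. We also
identify the cause. For every fixed $p$, optimizing over the $p$ most negative
variables is strongly polynomial on deterministic MDPs, but adding one
longest-step variable raises the worst case to $2^{\Omega(m/\log m)}$
iterations. In particular, the comparison of the two double-pivot rules on
Klee-Minty cubes is reversed on this class.

The closest earlier result is due to Zhong and Ye \cite{zy26}. They proved that
Howard's policy iteration, which switches all improvable states at once, is
exponential on deterministic MDPs. Post and Ye \cite{py15} had already pointed
out that simultaneous pivots obstruct their analysis, and strongly polynomial
multi-switch rules based on cycle gating are given in \cite{gating26}.
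Dantzig's rule itself becomes exponential with stochastic transitions
\cite{dm23} or with a second player \cite{mei26,qy26}; the games in
\cite{qy26} need $\Omega(H/\log H)$ switches. We know of no earlier
superpolynomial bound on deterministic MDPs for a rule that always selects
Dantzig's variable and only a bounded number of others.

Several ideas in our construction have precedents. Binary counters driven by a
fixed priority order appear in \cite{mc94,dm23}. Two cycles that encode binary
numbers and are updated in turn appear in \cite{zy26}. Keeping an algorithm
busy with attractive but useless switches is the purpose of the deceleration
lanes in \cite{friedmann09,fearnley10}. The new ingredient is a feedback
between Yang's two criteria. The longest step rule advances one of two
counters, and this creates large reduced costs that occupy Dantzig's rule.
Dantzig's pivots in turn change the step sizes, so that the longest step rule
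next advances the other counter. Our upper bound adapts the proof of
\cite{py15}.

As in \cite{yang19}, $m$ counts constraints, $n$ counts variables, and bold
letters denote vectors and matrices. Section 2 recalls the algorithms. Section
3 constructs the problems. Section 4 proves the lower and upper bounds, and
Section 5 concludes.

\section{The algorithms}

A deterministic MDP is a directed graph with $m\ge2$ nodes, called states, and
$n$ arcs, called actions. Every state has an outgoing action, every action $a$
has a reward $r_a$, and one discount rate $\theta=1-1/H\in(0,1)$ applies to all
actions. The associated linear program is
\begin{equation}
\begin{array}{cl}
\min & -\sum_a r_ax_a,\\[1mm]
\mbox{subject to} &
\displaystyle\sum_{a\ {\rm leaves}\ u}x_a-\theta\sum_{a\ {\rm enters}\ u}x_a=1
\quad\mbox{for every state }u,\qquad \x\ge{\bf 0}.
\end{array}
\label{LP}
\end{equation}

We use the following standard facts \cite{ye11,py15}. The feasible bases of
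(\ref{LP}) are the policies, that is, the sets $\pi$ consisting of one action
$\pi(u)$ out of each state $u$. The basic solution is
\begin{equation}
x^\pi_{\pi(u)}=\sum_{j\ge0}\theta^j\,
\bigl|\{\mbox{states from which $j$ steps of $\pi$ lead to $u$}\}\bigr| .
\label{flux}
\end{equation}
Hence (\ref{LP}) is non-degenerate, $\sum_ax_a^\pi=mH$, and for $a\in\pi$,
\begin{equation}
H\le x_a^\pi\le mH\ \mbox{ if $a$ is on a cycle of $\pi$},\qquad
1\le x_a^\pi\le m\ \mbox{ otherwise}.
\label{layers}
\end{equation}
The value $v^\pi(u)$ is the discounted reward collected from $u$ under $\pi$.
The \emph{gain} of an action $a$ from $u$ to $u'$ is
\[
g^\pi(a)=r_a+\theta v^\pi(u')-v^\pi(u).
\]
It is the negative of the reduced cost and vanishes for $a\in\pi$. If
$g^\pi(a)>0$, we call $a$ \emph{improving} and $u$ \emph{improvable}. A policy
is optimal exactly when it has no improving action, and it then maximizes the
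value of every state. The total reward
$z(\pi)=\sum_ar_ax^\pi_a=\sum_uv^\pi(u)$ satisfies, for any two policies,
\begin{equation}
z(\pi')-z(\pi)=\sum_{a\in\pi'}x_a^{\pi'}g^\pi(a).
\label{diff}
\end{equation}

A single pivot on an action $a$ out of $u$ replaces $\pi(u)$ by $a$. The
\emph{step} of $a$, which is the result of the ratio test, is therefore the
value of $x_a$ in the resulting policy.

\begin{algorithm}\label{alg}{\ }\\
Data: Problem (\ref{LP}), an initial policy $\pi$, and a selection rule.\\
While $\pi$ has an improving action
\begin{itemize}
\item[+] Select a nonempty set $E$ of improving actions by the rule.
\item[+] Replace $\pi$ by an optimal policy of the MDP restricted to the
actions in $\pi\cup E$.
\end{itemize}
\end{algorithm}

No state value decreases in an iteration. For $p\ge1$, we consider two
selection rules.
\begin{itemize}
\item[$D_p$:] Take $p$ improving actions with the largest gains, or all
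improving actions if there are fewer than $p$.
\item[$Y_p$:] Take the actions of $D_p$. If other improving actions remain, add
one of them with the longest step.
\end{itemize}
Ties are broken arbitrarily unless stated otherwise. The rule $D_1$ is
Dantzig's, $D_2$ is that of Vitor and Easton, and $Y_1$ is Yang's.

\begin{remark}
Algorithm 2.1 of \cite{yang19} has a special branch for the case that the two
entering columns of $\A_B^{-1}\A$ have positive entries in only one row. Here
$\A$ is the constraint matrix and $\A_B$ the basis matrix. The column of an
action out of $u$ is positive in the row of $\pi(u)$, since $\pi(u)$ leaves in
the single pivot. In all iterations counted in our lower bounds, the entering
actions leave different states. So the special branch is not taken, and Yang's
algorithm coincides with $Y_1$.
\end{remark}

\section{The proposed problem}

Fix integers
\begin{equation}
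p\ge1,\qquad d\ge2,\qquad K\ge2d,\qquad H\ge(d+3)2^{d+5}.
\label{param}
\end{equation}
Put $\theta=1-1/H$, $\ell=d+3$, and
\[
\Gamma=\frac{\theta^\ell}{1-\theta^\ell},\qquad
\beta=\theta^{-(d+1)}\,\frac{\Gamma}{4}.
\]
Since $1-\theta^\ell\le\ell/H$, we have $\Gamma\ge H/\ell-1>2^{d+4}$ and
$\theta^{-\ell}=1+1/\Gamma<3/2$. Therefore
\begin{equation}
\theta^{-(d+1)}2^{d+1}<\beta<\frac{3\Gamma}{8}<\frac{\Gamma}{2}-2^{d+1}.
\label{scales}
\end{equation}
The problem consists of two counters $P$ and $Q$, of tails that fix the step
sizes, and of decoys that choose between the counters.

\subsection{The counters}

A counter has $\ell$ layers. Layer $0$ contains the \emph{root} $s$. Layer $1$
contains the \emph{gates} $w_j[k]$, where $0\le j\le K$ and $k$ is read modulo
$2$. Those with $j=0$ are \emph{main gates} and the others are \emph{side
gates}. For $0\le i\le d$, layer $i+2$ contains the four \emph{cells} $u_i[k]$
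of level $i$, where $k$ is read modulo $4$. A cell of level $i<d$ is called
\emph{odd} or \emph{even} according to the parity of $k$. The actions and their
weights are
\begin{equation}
\begin{array}{lll}
s\to w_0[k], & \mbox{weight }\omega, & k\in\mathbb Z,\\
w_j[k]\to u_0[k], & \mbox{weight }0, & k\in\mathbb Z,\ 0\le j\le K,\\
u_i[k]\to u_{i+1}[\lfloor k/2\rfloor], & \mbox{weight }(k\bmod2)\,2^i, &
 k\in\mathbb Z,\ 0\le i<d,\\
u_d[k]\to s, & \mbox{weight }k\,2^d, & k=-3,-2,-1,0.
\end{array}
\label{actions}
\end{equation}
Repeated actions are identified. We take $\omega=0$ in $P$ and $\omega=1/2$ in
$Q$. The reward of an action out of layer $j$ is $\theta^{-j}$ times its
weight.

We say that a state is \emph{set to} $k$ if it uses the action listed for $k$
in (\ref{actions}). The first three lines have periods $2$, $4$, and $8$ in
$k$. Thus each state outside level $d$ has exactly two actions. If it is set to
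$k$, its other action sets it to $k+1$ (root), $k+2$ (gate), or $k+4$ (cell).

A \emph{configuration} consists of integers $\tau$,
$\lambda_0,\ldots,\lambda_K$, and $\kappa_0,\ldots,\kappa_d$, with $\kappa_d=0$
and
\begin{equation}
\lambda_0-1\le\tau\le\lambda_0,\qquad
\kappa_0-1\le\lambda_j\le\kappa_0,\qquad
|\kappa_i-2\kappa_{i+1}|\le1
\label{config}
\end{equation}
for all $j$ and all $i<d$. It describes the policy in which the root is set to
$\tau$, the two gates of index $j$ are set to $\lambda_j-1$ and $\lambda_j$,
and the four cells of level $i$ are set to $\kappa_i-3,\ldots,\kappa_i$. In a
configuration, the setting of a state always means this particular integer.

\begin{lemma}\label{values}
In a configuration, put $y=k2^i$ for a cell of level $i$ set to $k$, $y=k$ for
a gate set to $k$, and $y=\tau+\omega$ for the root. A state $u$ in layer $j$
has value
\begin{equation}
v(u)=\theta^{-j}\bigl(y(u)+\Gamma(\tau+\omega)\bigr).
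\label{value}
\end{equation}
A cell of level $i<d$ set to $k$ is improvable if and only if
$k+4\le2\kappa_{i+1}+1$. A gate set to $k$ is improvable if and only if
$k+2\le\kappa_0$. The root is improvable if and only if $\tau<\lambda_0$. All
gains in the counter are less than $\beta$.
\end{lemma}
\begin{proof}
Let a cell of level $i<d$ be set to $k$. By (\ref{config}),
\begin{equation}
\kappa_{i+1}-2\le\lfloor k/2\rfloor\le\kappa_{i+1},
\label{parent}
\end{equation}
so its successor is set to $\lfloor k/2\rfloor$. A gate set to $k$ has
$\kappa_0-2\le k\le\kappa_0$, so its successor is set to $k$. The successor of
the root is set to $\tau$. Since
$(k\bmod2)2^i+\lfloor k/2\rfloor2^{i+1}=k2^i$, backward induction on the layers
shows that $y(u)$ is the weight collected from $u$ until the next arrival at
the root. Hence $v(u)=\theta^{-j}(y(u)+\theta^\ell v(s))$. Taking $u=s$ gives
$\theta^\ell v(s)=\Gamma(\tau+\omega)$, which proves (\ref{value}).

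The two actions of a state have the same reward. The other action of the cell
above leads to $u_{i+1}[\lfloor k/2\rfloor+2]$. This cell is set to
$\lfloor k/2\rfloor+2$ if that number is at most $\kappa_{i+1}$, and to
$\lfloor k/2\rfloor-2$ otherwise. So the gain is
$\pm\theta^{-(i+2)}2^{i+2}$, and it is positive exactly when
$k+4\le2\kappa_{i+1}+1$. In the same way the gain is $\pm2\theta^{-1}$ at a
gate and $\pm1$ at the root, with the stated signs. The last claim follows from
(\ref{scales}).
\end{proof}

For $0\le t<2^d$, let $C(t)$ be the configuration with $\tau=\lambda_j=t$ and
$\kappa_i=\lfloor t/2^i\rfloor$. Suppose that $t<2^d-1$, and let $e<d$ be the
position of the lowest zero bit of $t$. The \emph{increment} from $C(t)$ to
$C(t+1)$ is the following sequence of moves, each of which raises one integer
by one.
\begin{itemize}
\item[1.] Raise $\kappa_e$.
\item[2.] Raise $\kappa_{e-1},\ldots,\kappa_0$, in this order.
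\item[3.] Raise $\lambda_1,\ldots,\lambda_K$, in any order.
\item[4.] Raise $\lambda_0$.
\item[5.] Raise $\tau$.
\end{itemize}
Each move switches exactly one state. For example, raising $\kappa_i$ switches
the cell set to $\kappa_i-3$ to the setting $\kappa_i+1$.

\begin{lemma}\label{increment}
The moves preserve (\ref{config}), and the following statements hold.
\begin{itemize}
\item[(a)] In $C(t)$, the improvable states are one odd cell on each level $i<d$
for which bit $i$ of $t$ is zero. Stage 1 switches the lowest of them.
\item[(b)] Before a move of Stage 2, 4, or 5, the only improvable state that is
not an odd cell is the state to be switched. It is an even cell, a main gate,
or the root, respectively. Before a move of Stage 3, the improvable states that
are not odd cells are one main gate and the side gates still to be switched.
\item[(c)] In every configuration of the increment, including both ends, no
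state of the counter uses an action into an improvable cell or gate.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\sigma_i=2\kappa_{i+1}+1-\kappa_i$. The last condition in (\ref{config})
says that $\sigma_i\in\{0,1,2\}$. By Lemma \ref{values}, the improvable cells
of level $i$ are the $\sigma_i$ cells with the lowest settings. If
$\sigma_i=1$, this is the odd cell set to $\kappa_i-3$. If $\sigma_i=2$, they
are the even cell set to $\kappa_i-3$ and the odd cell set to $\kappa_i-2$.

In $C(t)$, the number $\sigma_i$ is one minus bit $i$ of $t$, which gives (a).
Stage 1 changes $\sigma_e$ from $1$ to $0$. For $i<e$, the number $\sigma_i$
goes from $0$ to $2$ when $\kappa_{i+1}$ is raised, and to $1$ in the next
move. A gate of index $j$ is improvable only after $\kappa_0$ is raised and
before $\lambda_j$ is raised, and it is then the gate set to $\lambda_j-1$. The
root is improvable only between Stages 4 and 5. This proves (b) and the
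preservation of (\ref{config}).

For (c), an improvable gate is set to $t-1$ while the root is set to $t$. By
(\ref{parent}) and the corresponding inequality for gates, no action in use
enters a cell set to $\kappa_i-3$. The cell set to $\kappa_i-2$ is improvable
only just before $\kappa_i$ is raised in Stage 2. At that time
$\kappa_{i-1}=2\kappa_i+1$ if $i\ge1$, and all $\lambda_j=\kappa_0$ if $i=0$.
In both cases, the actions in use enter only cells of level $i$ set to
$\kappa_i-1$ or $\kappa_i$.
\end{proof}

\subsection{The tails and the decoys}

A \emph{tail} of a state $u$ is a tree of new states directed towards $u$. Each
new state has a single action, with reward zero. If the tail has $c_j$ states
at distance $j\ge1$ from $u$, we call $1+\sum_jc_j\theta^j$ the \emph{mass} of
$u$.

Let $h=\lceil\log_2d\rceil+1\le d$. Each of the $2^{h-1}\ge d$ ways to write
$h$ as an ordered sum $c_1+c_2+\cdots$ of positive integers is realized by a
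tail. The resulting masses are distinct. Indeed, the difference of two of them
is a nonzero integer polynomial in $\theta$ whose coefficients have absolute
value at most $h<H$. By the rational root theorem, $(H-1)/H$ is not a root of
it. All these masses lie between $1+h\theta^h$ and $1+h\theta$, and this
interval has length at most $h^2/H<\theta$. So we can choose $d$ of them with
\begin{equation}
1+h\theta\ge\varphi_0>\varphi_1>\cdots>\varphi_{d-1}>\varphi_0-\theta .
\label{masses}
\end{equation}

In both counters, each odd cell of level $i$ gets a tail with mass $\varphi_i$.
Each even cell and each main gate gets $h+p+1$ new states at distance one. Each
side gate gets $h+p+2$ new states at distance one.

A \emph{decoy} is a state that no action enters. It has two actions, which lead
to corresponding cells of $P$ and $Q$. There are three kinds.
\begin{center}
\begin{tabular}{|l|c|l|c|c|}
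\hline
kind & number & target cell & reward to $P$ & reward to $Q$\\ \hline
load & $2dp$ & odd cell ($p$ loads for each) & $0$ & $0$\\
filler & $Kp$ & $u_d[0]$ & $0$ & $-\beta$\\
reserve & $p$ & $u_d[0]$ & $-\beta$ & $0$\\ \hline
\end{tabular}
\end{center}
This completes the problem. No action leaves a counter, so Lemmas \ref{values}
and \ref{increment} remain valid in the whole problem.

Call a policy \emph{regular} if, for some $t$, each counter is in a
configuration of the increment from $C(t)$ to $C(t+1)$, ends included, and
\[
\eta:=\tau_Q+\tfrac12-\tau_P\in\{\tfrac12,-\tfrac12\}.
\]
We say that $Q$ \emph{leads} if $\eta=1/2$, and that $P$ leads otherwise. The
next two lemmas describe what the two criteria see at a regular policy.

\begin{lemma}\label{gains}
At a regular policy, each decoy strictly prefers its action into the leading
counter. If it uses the other action, the gain of switching is
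\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & load & filler & reserve\\ \hline
$Q$ leads & $>\beta$ & $\beta$ & $3\beta$\\
$P$ leads & $>\beta$ & $3\beta$ & $\beta$\\ \hline
\end{tabular}
\end{center}
Each of these gains exceeds every gain in the counters.
\end{lemma}
\begin{proof}
Use (\ref{value}) to compute the value of a decoy under its action into $Q$
minus its value under its action into $P$. Since $y(u_d[0])=0$ in both
counters, the difference is $4\beta\eta-\beta$ for a filler and
$4\beta\eta+\beta$ for a reserve. For a load whose target $u$ has level $i$, it
is
\[
\theta^{-(i+1)}\bigl(\Gamma\eta+y_Q(u)-y_P(u)\bigr).
\]
An increment switches $u$ at most once, so
$|y_Q(u)-y_P(u)|\le2^{i+2}\le2^{d+1}$. By (\ref{scales}), the difference has
the sign of $\eta$ and absolute value greater than $\beta$. The last claim
follows from Lemma \ref{values}.
\end{proof}

\begin{lemma}\label{steps}
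At a regular policy, the step of an improving action depends on its state as
follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
decoy & $1$\\
odd cell of level $i$, with $b\le p$ loads pointing to it &
 $\varphi_i+b\theta\le1+(h+p)\theta$\\
even cell or main gate & $1+(h+p+1)\theta$\\
side gate & $1+(h+p+2)\theta$\\
root & at least $1+(h+p+2)\Gamma$\\ \hline
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Apply (\ref{flux}) to the policy after the switch. No action enters a decoy, so
its step is $1$. By Lemma \ref{increment}(c), an improvable cell or gate is
reached only from its tail and from the loads pointing to it. This stays true
after its own action is switched. Its step is therefore its mass plus $\theta$
for each such load. Finally, each of the $h+p+2$ tail states of a side gate
reaches the root after $\ell,2\ell,\ldots$ steps and contributes $\Gamma$ to
(\ref{flux}). The root itself contributes at least $1$.
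\end{proof}

\section{Bounds of the iteration numbers}

\subsection{Lower bounds with the longest step rule}

Let $\pi[t]$ be the policy in which both counters are in $C(t)$, all loads and
fillers point to $P$, and all reserves point to $Q$.

\begin{lemma}\label{round}
Let $0\le t<2^d-1$, let $e$ be the position of the lowest zero bit of $t$, and
put $L=e+K+2$. Under any tie-breaking, the rule $Y_p$ moves from $\pi[t]$ to
$\pi[t+1]$ in exactly $2(L+1)$ iterations.
\end{lemma}
\begin{proof}
An increment has $L+1$ moves, of which only the last switches the root. From
$K\ge2d$, $e\le d-1$, and $d\ge2$, we get
\begin{equation}
2d\le L,\qquad L+1\le2d+K .
\label{length}
\end{equation}

We first analyze one iteration. Consider a regular policy with the following
properties.
\begin{itemize}
\item[(i)] The leading counter is in $C(t)$ or $C(t+1)$. The other counter,
called \emph{active}, has not finished its increment from $C(t)$.
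\item[(ii)] At least $p$ decoys point to the active counter.
\item[(iii)] If the active counter is in $C(t)$, all loads point to it.
\end{itemize}
By (ii) and Lemma \ref{gains}, the $p$ largest gains belong to decoys that
point to the active counter.

We claim that the longest step belongs to a next move of the active counter. If
this counter is in $C(t)$, then by Lemma \ref{increment}(a) the only improvable
states in the counters are odd cells. By (iii) and Lemma \ref{steps}, their
steps are $\varphi_i+p\theta$ in the active counter and $\varphi_i$ in the
leading one. By (\ref{masses}), the unique longest step is on level $e$ of the
active counter, which is the move of Stage 1. If the increment is in progress,
the leading counter still offers only odd cells. By Lemma \ref{steps}, the
states listed in Lemma \ref{increment}(b) have longer steps than all odd cells
and decoys, and side gates have longer steps than main gates. This proves the
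claim.

Now consider the MDP restricted to $\pi\cup E$. Values in the counters do not
depend on the decoys. So the selected counter action is improving for every
policy of the restricted MDP that omits it, and an optimal policy must use it.
Each selected decoy then takes its better action under the new values. If the
move is not that of Stage 5, the leader is unchanged, and by Lemma \ref{gains}
all $p$ selected decoys switch. If it is the move of Stage 5, then $\eta$
changes sign and the active counter becomes the leader. By the same lemma, no
selected decoy switches.

We apply this repeatedly. At $\pi[t]$, the counter $P$ is active, (iii) holds,
and $p(2d+K)$ decoys point to $P$. By (\ref{length}), condition (ii) holds for
$L+1$ iterations, in which $P$ performs its increment. Each of the first $L$
iterations moves $p$ decoys to $Q$. By Lemma \ref{gains}, loads are moved
before fillers, so all loads are moved because $L\ge2d$. The last iteration
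moves no decoy.

Now $P$ is in $C(t+1)$ and leads. The counter $Q$ is active and in $C(t)$, and
(iii) holds. The decoys pointing to $Q$ are the $pL$ decoys just moved, whose
gains exceed $\beta$, and the $p$ reserves, whose gains equal $\beta$. So (ii)
holds for another $L+1$ iterations, in which $Q$ performs its increment. The
first $L$ of them move exactly those $pL$ decoys back to $P$. The last one
selects the reserves and leaves them in place. The resulting policy is
$\pi[t+1]$.
\end{proof}

\begin{theorem}\label{main}
For all integers $p,d,K,H$ satisfying (\ref{param}), there is a deterministic
MDP with discount rate $1-1/H$, with $m=O(K(p+\log d))$ states, at most two
actions per state, and rational rewards of $O(d\log H)$ bits, on which the rule
$Y_p$ needs at least $K2^d$ iterations from a specified initial policy, under
any tie-breaking. If ties in the longest step go to the smallest index, the
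same holds with $m=O(Kp)$ for a suitable numbering of the actions.
\end{theorem}
\begin{proof}
The counters have $O(K)$ states, each tail has at most $h+p+2$ states, and
there are $p(2d+K+1)$ decoys. The rewards have $O(d\log H)$ bits by their
definitions. Start at $\pi[0]$. By Lemma \ref{round}, the algorithm needs at
least $2(2^d-1)(K+3)\ge K2^d$ iterations to reach $\pi[2^d-1]$.

For the second statement, take $h=0$, so that odd cells have no tails and all
$\varphi_i=1$. Number the actions of the odd cells by increasing level. Lemmas
\ref{gains} and \ref{steps} still hold. The strict order of the $\varphi_i$ was
used only to select level $e$ among the odd cells of the active counter in
Stage 1. These cells now tie with step $1+p\theta$, all other steps at that
time equal $1$, and the smallest index selects level $e$.
\end{proof}

Taking $K=2d$ and $H=(d+3)2^{d+5}$ gives the first corollary.

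\begin{corollary}\label{exponential}
For each fixed $p\ge1$, there is a family of deterministic MDPs with $m$
states, at most two actions per state, and encoding length polynomial in $m$,
on which $Y_p$ needs $2^{\Omega(m/\log m)}$ iterations from a specified initial
policy, under any tie-breaking. With ties going to the smallest index, there is
such a family that needs $2^{\Omega(m)}$ iterations. In particular, Yang's
algorithm is not polynomial on deterministic MDPs when the discount rate is
part of the input.
\end{corollary}

The second corollary shows how far (\ref{yangBound}) can be improved in $H$.

\begin{corollary}\label{horizon}
For every integer $H\ge640$, there is a deterministic MDP with discount rate
$1-1/H$ and $O(\log H\log\log H)$ states and actions on which Yang's algorithm
needs at least $H/96$ iterations from a specified initial policy, under any
tie-breaking.
\end{corollary}
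\begin{proof}
Take $p=1$, the largest $d$ with $(d+3)2^{d+5}\le H$, and $K=2d$. Then $d\ge2$
and $H<(d+4)2^{d+6}$. Hence $K2^d>Hd/(32(d+4))\ge H/96$.
\end{proof}

On these problems, (\ref{yangBound}) equals $H(\log H)^{O(1)}$. So for no
$\varepsilon>0$ can it be replaced by ${\rm poly}(m,n)H^{1-\varepsilon}$.

\subsection{An upper bound without the longest step rule}

We now show that the lower bound is caused by the choice of the additional
variable. List the improving actions in nonincreasing order of gain. We say
that a selection rule has \emph{rank} $q$ if $E$ always contains the first
action of such a list and is contained in the first $q$ actions. The rule $D_q$
has rank $q$.

Let $\pi_0,\pi_1,\ldots$ be the iterates of a rule of rank $q$ on an arbitrary
deterministic MDP. Write $z_t$, $v_t$, $g_t$, and $\x^t$ for the quantities of
$\pi_t$. The single pivot on the first action is available in the restricted
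problem, so (\ref{layers}) and (\ref{diff}) give
\begin{equation}
z_{t+1}-z_t\ge\max_ag_t(a).
\label{progress}
\end{equation}
The first lemma is the argument of Post and Ye \cite{py15} for path updates. We
include the proof to show that it applies to Algorithm \ref{alg}.

\begin{lemma}[Post and Ye]\label{paths}
If $\pi_b,\pi_{b+1},\ldots,\pi_f$ have the same set of cycles, then
$f-b\le n\lceil2m^2\ln m\rceil$.
\end{lemma}
\begin{proof}
Put $\Delta_t=z_f-z_t$, and let $b\le t<f$. The actions on the common cycles
have zero gain under all these policies. By (\ref{diff}) and (\ref{layers}),
\[
\Delta_t=\sum_{a\in\pi_f}x^f_ag_t(a)\le m^2\max_ag_t(a),
\]
so (\ref{progress}) gives $\Delta_{t+1}\le(1-m^{-2})\Delta_t$. We also have
$0<\Delta_t=-\sum_{a\in\pi_t}x_a^tg_f(a)$. Hence some $a\in\pi_t$, say from $u$
to $u'$, has $-g_f(a)\ge\Delta_t/m^2$. If $a\in\pi_{t'}$ with $t\le t'\le f$,
then $v_{t'}\le v_f$ gives
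\[
\Delta_{t'}\ge v_f(u)-v_{t'}(u)=v_f(u)-r_a-\theta v_{t'}(u')
\ge-g_f(a)\ge\Delta_t/m^2 .
\]
This is impossible for $t'\ge t+T$, where $T=\lceil2m^2\ln m\rceil$. So the
actions obtained for the times $t=b,b+T,b+2T,\ldots$ below $f$ are distinct,
and $f-b\le nT$.
\end{proof}

Call iteration $t$ \emph{creating} if $\pi_{t+1}$ has a cycle that $\pi_t$ does
not have. Under Dantzig's rule, a creating iteration closes a fraction $1/m$ of
the optimality gap \cite{py15}. With several entering actions this can fail,
because the new cycle need not contain the first action. We measure the gap in
a smaller problem instead.

\begin{lemma}\label{cycles}
A rule of rank $q$ makes at most $4n^q\lceil2m\ln m\rceil$ creating iterations.
\end{lemma}
\begin{proof}
In a creating iteration $t$, a new cycle contains an action
$a_t\in\pi_{t+1}\setminus\pi_t$. All actions of $\pi_{t+1}\setminus\pi_t$ are
improving, so (\ref{diff}) and (\ref{layers}) give
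\begin{equation}
z_{t+1}-z_t\ge Hg_t(a_t).
\label{create}
\end{equation}
Let $R_t=\{a\mid g_t(a)>g_t(a_t)\}$. This set is disjoint from $\pi_t$ and has
at most $q-1$ elements, so there are at most $2n^{q-1}$ possibilities for it.
Fix one possibility $R$ that occurs, and let $t_1<t_2<\cdots$ be the creating
iterations with $R_t=R$. It suffices to show that there are at most $2nT$ of
them, where $T=\lceil2m\ln m\rceil$.

Let $\pi^R$ be an optimal policy of the MDP with the actions of $R$ deleted,
and put $\Delta_j=z(\pi^R)-z_{t_j}$. In that MDP, $\pi_{t_j}$ is a policy and
$a_{t_j}$ is an improving action of largest gain. By (\ref{diff}),
$0<\Delta_j\le mHg_{t_j}(a_{t_j})$. With (\ref{create}) and the monotonicity of
$z_t$, this gives $\Delta_{j+1}\le(1-1/m)\Delta_j$. Therefore
\begin{equation}
\Delta_{j'}<\Delta_j/m^2\qquad\mbox{for }j'\ge j+T.
\label{shrink}
\end{equation}

On the other hand,
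\[
\Delta_j=\sum_{a\in\pi_{t_j}}x_a^{t_j}\bigl(-g^{\pi^R}(a)\bigr).
\]
All $m$ terms are nonnegative, since $\pi_{t_j}$ avoids $R$. Choose an action
$a$ whose term is at least $\Delta_j/m$, and record whether it is on a cycle of
$\pi_{t_j}$. Suppose that $\pi_{t_{j'}}$ contains $a$ with the same status.
Then (\ref{layers}) gives $x_a^{t_{j'}}\ge x_a^{t_j}/m$, so
$\Delta_{j'}\ge\Delta_j/m^2$. By (\ref{shrink}), the pairs of action and status
chosen for $j=1,1+T,1+2T,\ldots$ are distinct. There are only $2n$ such pairs.
\end{proof}

\begin{theorem}\label{upper}
On every deterministic MDP (\ref{LP}), for every discount rate and every
initial policy, Algorithm \ref{alg} with a rule of rank $q$ needs
$O(q\,m^3n^{q+1}\log^2m)$ iterations.
\end{theorem}
\begin{proof}
Let $N$ be the number of creating iterations. The cycles of a policy are
disjoint, and each new cycle contains an action of $E$. So a creating iteration
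raises the number of cycles by at most $q$. Any other iteration that changes
the set of cycles lowers their number. Hence at most $m+(q+1)N$ iterations
change the set of cycles. Lemma \ref{paths} bounds the stretches before,
between, and after these iterations, and Lemma \ref{cycles} bounds $N$.
\end{proof}

An iteration can be carried out by evaluating at most $2^q$ policies, so we
obtain the following corollary.

\begin{corollary}
For each fixed $p$, the rule $D_p$ is strongly polynomial on deterministic MDPs
with a uniform discount rate. In particular, the double-pivot rule of Vitor and
Easton needs $O(m^3n^3\log^2m)$ iterations, and it solves the problems of
Corollary \ref{horizon} in $(\log H)^{O(1)}$ iterations.
\end{corollary}

\begin{remark}
Theorem \ref{upper} suggests a repair of Yang's rule. If the longest step in
$Y_1$ is sought only among the $q$ most negative reduced costs, the rule has
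rank $q$. It is then strongly polynomial on deterministic MDPs for fixed $q$.
The dependence on $q$ cannot be made polynomial. For $p=1$ and $K=2d$, the
problem of Section 3 has $20d+7$ non-basic variables. With $q=20d+7$, the
repaired rule therefore equals $Y_1$, and it needs $2^{\Omega(q)}$ iterations
on $O(q\log q)$ states.
\end{remark}

\section{Conclusion}

On deterministic MDPs with the discount rate in the input, the two double-pivot
rules behave very differently. The rule with the two most negative reduced
costs keeps the strong polynomiality of Dantzig's rule. The rule with the
longest step loses it, and the factor $1/(1-\theta)$ in its known upper bound
is necessary. Our examples do not settle the best dependence of that bound on
$m$ and $n$. It also remains open whether the factor $n^{q}$ in Theorem
\ref{upper} can be replaced by $2^{O(q)}$ times a fixed power of $n$.

\end{document}
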